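# Thermal brachistochrone for harmonically confined Brownian particles with inertia: the large-dimension limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fastest temperature protocol between two equilibrium states of a $d$-dimensional harmonic oscillator with inertia, as $d\to\infty$. The initial and final temperatures lie strictly between the bounds on the bath temperature, and the upper bound may be infinite. For an almost isotropic trap with fixed quality factor $Q$, the minimum time is $c(Q)d+o(d)$ in units of the overdamped relaxation time. The function $c$ is explicit. It equals one for $Q\le1/\sqrt3$ and exceeds one otherwise. Above this threshold we determine the minimum time up to a vanishing error, including a logarithmic term and its full dependence on the temperatures. For finite heating power, the optimal protocol is then a square wave of explicit frequency and duty cycle, except for a vanishing fraction of its duration. The last two results extend to anisotropic traps under a regularity condition on the elastic constants, which holds above the threshold for all sufficiently narrow bands.

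## 1 Introduction

Shortcuts bring a system to a target state in finite time by means of a time-dependent control [2]. For trapped Brownian particles the bath temperature can serve as that control, since it can be raised in an effective way by random forcing [3]. The fastest temperature protocol between two equilibrium states is called the thermal brachistochrone.

Following a first analysis by Prados [4], Patrón, Prados and Plata [1] studied this problem for an overdamped $d$-dimensional oscillator. They found a bang-bang protocol with $d$ stages. They also found that each new dimension adds a finite amount to the minimum time, even in the almost fully degenerate case, where the elastic constants are arbitrarily close. They worked out this price for $d\le3$, and for $d\le6$ in a limit of strong heating. Their first open problem is the extension to particles with inertia, whose relaxation modes may oscillate.

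Related work on overdamped systems treats non-equilibrium steady states [5] and entropy production [6, 7]. With inertia, there are non-optimal shortcuts [8] and optimal protocols for the stiffness [9, 10]. In control theory, time optimality has long been linked to moment problems [11], and cancelling a mode to higher order is the basis of robust input shaping [12]. Asymptotic results for oscillatory systems are available at fixed dimension and long times [13, 14]. To our knowledge, none of these gives the dependence on dimension of the thermal connection time with inertia.

Here we find that dependence for large $d$. Let $Q=\sqrt{mk}/\gamma$, where $m$ is the mass, $k$ the stiffness and $\gamma$ the friction coefficient, and measure time in units of $\gamma/k$. The initial temperature $1$ and the target $T_f\ne1$ are assumed to lie strictly between the bounds $T_{\min}$ and $T_{\max}\le\infty$. In the almost fully degenerate case, we prove that the minimum time satisfies $t_f/d\to c(Q)$ for every $Q>0$, where

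$$c(Q)=Q\,\sup_{\xi>0}\frac1\xi\operatorname{arccosh}\Big(\xi^2+\sqrt{(1-\xi^2)^2+\xi^2/Q^2}\Big).\tag{1}$$

This function has a transition at $Q=1/\sqrt3$, which lies beyond critical damping, $Q=1/2$. It equals one up to the transition and is larger after it.

Our main result concerns $Q>1/\sqrt3$. In that regime,

$$t_f=c(Q)\,d-\frac{\ln d}{a}+C(Q)+\frac2a\ln\frac{|T_f-1|}{A(T_f)^{\theta}A(1)^{1-\theta}}+o(1).\tag{2}$$

The numbers $a$, $\theta$ and $C(Q)$ are explicit and depend only on $Q$. The temperature bounds enter through

$$A(T)=\frac{\Delta T}{\pi}\sin\frac{\pi(T-T_{\min})}{\Delta T},\qquad \Delta T=T_{\max}-T_{\min},\tag{3}$$

with $A(T)=T-T_{\min}$ if $T_{\max}=\infty$. In particular, the price of one more dimension converges to $c(Q)$. We prove (2) within a class of anisotropic traps, which we call regular, and for finite $T_{\max}$ we also find the limiting form of the optimal protocol.

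The proofs use several known ideas. The domain with two slits is that of Eremenko and Yuditskii [15], who solved an extremal problem for the zeros of entire functions. Their constant reappears in (1) as $Q\to\infty$. The use of an outer function to obtain a sharp constant goes back to Szegő and Widom [16]. Approximate protocols are made exact by Hörmander's $\bar\partial$ method [17].

Section 2 presents the model. Sections 3 and 4 treat finite and infinite heating power. Section 5 specialises the results to the almost fully degenerate case, and Section 6 discusses them. Three appendices contain the technical estimates.

## 2 The model

We use the units of [1]: the smallest elastic constant $k_1$, the time $\gamma/k_1$ and the initial temperature. The normal modes obey

$$\mu\ddot x_j+\dot x_j+k_jx_j=\sqrt{2T(t)}\,\eta_j(t),\qquad \mu=Q^2=mk_1/\gamma^2,$$

for $j=1,\dots,d$, with independent unit white noises $\eta_j$. The control satisfies $T_{\min}\le T\le T_{\max}$. Throughout, $\mu>0$ and the temperatures are fixed, with

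$$0\le T_{\min}<\min(1,T_f),\qquad \max(1,T_f)<T_{\max}\le\infty,\qquad T_f\neq1 .$$

The modes remain independent, centred and Gaussian. For a mode of stiffness $k$, the moments $z=\langle x^2\rangle$, $z_1=\langle x\dot x\rangle$ and $z_2=\langle\dot x^2\rangle$ satisfy

$$\dot z=2z_1,\qquad \mu\dot z_1=\mu z_2-z_1-kz,\qquad \mu\dot z_2=-2z_2-2kz_1+2T/\mu .$$

Equivalently,

$$(\mu\partial_t+1)(\mu\partial_t^2+2\partial_t+4k)\,z=4T,\tag{4}$$

and equilibrium at temperature $T$ means $(z,\dot z,\ddot z)=(T/k,0,0)$. The relaxation rates form the set $\Lambda_d$ of the $2d+1$ zeros of

$$\Pi_d(s)=(1-\mu s)\prod_{j=1}^d(\mu s^2-2s+4k_j),$$

counted with multiplicity. They have positive real parts.

Consider a protocol of duration $\ell$. From now on, $t$ denotes the time that *remains* until its end. Put

$$\mathcal T(t)=T(\ell-t),\qquad w(t)=\frac{\mathcal T(t)-T_f}{1-T_f},\qquad F(s)=e^{-\ell s}+s\int_0^\ell w(t)e^{-st}dt .\tag{5}$$

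The temperature bounds become $w_-\le w\le w_+$, where $w_-<0$, $w_+>1$ and at least one of them is finite. We set $w=0$ for $t<0$ and $w=1$ for $t>\ell$. Then $F$ is the Laplace transform of $w'$, and $F(0)=1$.

The final deviations of $z,\dot z,\ddot z$ from equilibrium are proportional to the integrals of $w$ against the Green function of (4) and its first two derivatives. These three functions span the solutions of the homogeneous equation. For distinct $k_j$, the target is therefore reached if and only if

$$F/\Pi_d\ \text{ is entire.}\tag{6}$$

A protocol that respects the bounds and satisfies (6) is called a *connection*. The infimum of the durations of connections is $t_f$. Any connection can be prolonged by waiting at $T_f$. If $T_{\max}$ is finite and a connection exists, there is a unique fastest one and it is bang-bang. This is the classical theorem for controllable single-input linear systems [18, Ch. III], applied to $\Pi_d(-\partial_t)Z=T$.

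When some $k_j$ coincide we keep (6), with multiplicities. This is the prescription of [1] for almost equal constants, and the *almost fully degenerate case* is $k_1=\dots=k_d=1$ in this sense. Our theorems allow arbitrary sequences of spectra, so they also apply to any limit of $t_f$ along distinct constants that tend to one.

We assume that the $k_j$ lie in a fixed interval $[1,k_{\max}]$ and that their empirical distribution converges weakly to a probability measure $\rho$. With sums over $\lambda\in\Lambda_d$ and principal branches, define

$$\Gamma_d(\alpha)=\sum\operatorname{arcsinh}\frac\alpha\lambda,\qquad \tau_d(\omega)=\sum\frac{2\lambda}{\lambda^2+\omega^2},\qquad g_d(\omega;\alpha)=\sum\frac{1}{(\lambda^2+\omega^2)\sqrt{\lambda^2+\alpha^2}} .$$

These functions are real for $\alpha>0$ and real $\omega$. Let $\Gamma,\tau,g$ be their limits after division by $d$.

The rates stay in a compact subset of the open right half-plane. Hence $\Gamma_d/d$ converges locally uniformly with all derivatives. So do $(1+\omega^2)\tau_d/d$ and $(1+\omega^2)g_d/d$, as functions of $\alpha$ and of $1/(1+\omega^2)\in[0,1]$. Term-by-term calculation gives

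$$\Gamma''(\alpha)=-\alpha g(\alpha;\alpha),\qquad \int_0^\alpha\omega\sqrt{\alpha^2-\omega^2}\,g(\omega;\alpha)\,d\omega=\Gamma(\alpha)-\alpha\Gamma'(\alpha),\tag{7}$$

and $\omega^2g(\omega;\alpha)\to\Gamma'(\alpha)>0$ as $\omega\to\infty$.

Below, $d$ is large, and $C$ and $c_0$ denote positive constants independent of $d$.

## 3 Optimal thermal protocols for finite heating power

In this section $T_{\max}<\infty$. The first result needs no further assumption.

**Theorem 1.** *For every $\rho$,*

$$\sup_{\alpha>0}\frac{2\Gamma(\alpha)}{\alpha}\le\liminf_{d\to\infty}\frac{t_f}d\le\limsup_{d\to\infty}\frac{t_f}d\le\max_{\omega\in\mathbb R}\tau(\omega).$$

We call $\rho$ *regular* if there is $a>0$ such that:

* (R1) $\Gamma(a)=a\Gamma'(a)$.
* (R2) $g(\omega)=g(\omega;a)$ is negative at $0$ and has exactly one positive zero $\omega_0$, which is simple.
* (R3) $\tau'(\omega)<0$ for $\omega\ge a$.

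Section 5 verifies these conditions for narrow bands when $Q^2>1/3$. By (7), $\omega_0<a$ and $\Gamma''(a)<0$. Thus $\Gamma_d(\alpha)=\alpha\Gamma_d'(\alpha)$ has a unique root $a_d$ near $a$, and $a_d\to a$. Put $c=2\Gamma(a)/a$ and

$$Y(\vartheta)=\frac{c+\tau(\omega)}2-\omega^2g(\omega)\cos\vartheta,\qquad \omega=\frac a{\sin\vartheta}.\tag{8}$$

This function is analytic on $[0,\pi]$, with $Y(0)=0$ and $Y(\pi)=c$. We show in Section 3.2 that $Y'\ge c_0\sin\vartheta$ and that $y_*=(c+\tau(0))/2$ lies in $(0,c)$. Let $\vartheta(y)$ be the inverse of $Y$, and define

$$\theta=\frac{\vartheta(y_*)}\pi,\qquad I=\frac1\pi\int_0^\pi\ln Y'(\vartheta)\,d\vartheta .$$

Finally, let $\bar T(y)=T_f$ for $y<y_*$ and $\bar T(y)=1$ for $y>y_*$, and put $p(y)=(\bar T(y)-T_{\min})/\Delta T$.

**Theorem 2.** *Let $\rho$ be regular.*

*(i) As $d\to\infty$,*

$$t_f=\frac{2\Gamma_d(a_d)-\ln d}{a_d}-\frac{\ln(4\pi a)+I}{a}+\frac2a\ln\frac{|T_f-1|}{A(T_f)^\theta A(1)^{1-\theta}}+o(1).\tag{9}$$

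*(ii) Outside a set of times of measure $o(d)$, the optimal protocol equals $T_{\max}$ when $\cos\Phi_d(t)>\cos\pi p(t/d)$, and $T_{\min}$ otherwise. The phase $\Phi_d$ is given in Section 3.5. It satisfies $\Phi_d'(yd)\to a/\sin\vartheta(y)$ locally uniformly on $(0,c)\setminus\{Y(\pi/2),y_*\}$.*

### 3.1 Comparison function and leading order

Given $\alpha>0$, cut the $s$-plane along the rays $\{i\omega:|\omega|\ge\alpha\}$. Put

$$r=\sqrt{s^2+\alpha^2},\qquad \zeta=\frac{s}{\alpha+r},\qquad\text{so that}\quad s=\frac{2\alpha\zeta}{1-\zeta^2}.$$

Here $\operatorname{Re}r\ge|\operatorname{Re}s|$, and $\zeta$ maps the cut plane onto the unit disc. The point $\zeta=e^{i\vartheta}$, $0<\vartheta<\pi$, corresponds to

$$s=i\omega,\qquad \omega=\alpha/\sin\vartheta,\qquad r=i\omega\cos\vartheta .$$

It lies on the right side of the cut for $\vartheta<\pi/2$ and on the left side for $\vartheta>\pi/2$.

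Write $r_\lambda,\zeta_\lambda$ for the values at $s=\lambda$. For $\ell>0$, define

$$W(s)=e^{\ell(r-s)/2}\prod_{\lambda\in\Lambda_d}\frac{\zeta_\lambda-\zeta}{1-\zeta_\lambda\zeta}.$$

Since $\Lambda_d$ is invariant under conjugation, the product is a Blaschke product. On the circle we may thus write $W=e^{i\psi(\vartheta)}$ with $\psi$ real. If $s=\alpha\sinh v$, each factor equals $\tanh((v_\lambda-v)/2)$. This gives

$$W(0)=e^{\alpha\ell/2-\Gamma_d(\alpha)},\qquad -\frac{W'}{W}=\frac{\ell+\tau_d(-is)}2-\frac sr\Big(\frac\ell2-\sum\frac{r_\lambda}{\lambda^2-s^2}\Big).\tag{10}$$

In particular $W'(0)/W(0)=-t_*$, where $t_*=(\ell+\tau_d(0))/2$.

The next lemma uses only one of the two bounds on $w$. We write $\|w\|=\int_0^\ell|w|$.

**Lemma 1.** *Let $\alpha$ stay in a compact subset of $(0,\infty)$, let $\ell=O(d)$, and suppose that $W(0)\to0$. For any connection of duration $\ell$, put $G=F/W$. Then $\|w\|=O(d)$, and $|(1-\zeta^2)G|\le Cd$ in the unit disc.*

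*Proof.* By (5), $|Fe^{-\ell(r-s)/2}|\le1+|s|\,\|w\|$. By (6), $F$ vanishes at the zeros of the Blaschke product, and division by that product preserves the supremum norm. Hence $|(1-\zeta^2)G|\le2+2\alpha\|w\|$. Cauchy's estimate now gives

$$\int_0^\ell w\,dt-\ell=F'(0)=-t_*+W(0)G'(0)=O(d)+o(\|w\|).$$

Since $w$ is bounded on one side, $\|w\|\le|\int_0^\ell w|+Cd$. Both claims follow. ∎

The second lemma turns approximate connections into exact ones. It is proved in Appendix A.

**Lemma 2.** *Let $\ell=O(d)$, and suppose that the following hold.*

1. *The function $u$ is subharmonic in $\mathbb C$, $u(\bar s)=u(s)\le\ell\max(0,-\operatorname{Re}s)$, and $e^u/|\Pi_d|$ is locally bounded.*
2. *The function $F_0\in C^1(\mathbb C)$ is holomorphic for $|s|<1/d$, with $F_0(0)=1$ and $F_0(\bar s)=\overline{F_0(s)}$. For each $d$, $F_0e^{-u}$ is bounded. Moreover, $|\bar\partial F_0|\le Cd^{-5}(1+|s|)^{-2}e^u$.*
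3. *The function $F_0(i\omega)$ is the Fourier transform of $w_0'$, where $w_0(-\infty)=0$ and $w_0$ takes values in a compact subset of $(w_-,w_+)$ independent of $d$.*

*Then there is a connection of duration $\ell+1/d$ for all large $d$.*

We fix a smooth probability density supported in $[0,1]$, and denote its Laplace transform by $K$.

*Proof of Theorem 1.* Fix $\alpha$ and let $\ell=c'd$ with $0<c'<2\Gamma(\alpha)/\alpha$. Then $W(0)$ is exponentially small. If a connection of duration $\ell$ existed, Lemma 1 would give $1=W(0)G(0)\le Cd\,W(0)$, which fails for large $d$. This proves the lower bound.

For the upper bound, let $\tau_M=\max\tau$ and $\ell=(\tau_M+3\varepsilon)d$. The product $B(s)=\prod(\lambda-s)/(\lambda+s)$ has modulus one on the imaginary axis, and $-B'/B=\tau_d(-is)$. Put $u=\ln|B|$ for $\operatorname{Re}s\ge0$ and $u=-\ell\operatorname{Re}s$ otherwise. Its normal derivative jumps by $\ell-\tau_d>0$ across the axis, so condition 1 holds.

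For small $\delta$ we have $\ln|B|\le(\tau_M+\varepsilon)d\,|\operatorname{Re}s|$ on the strip $-\delta\le\operatorname{Re}s\le0$. Take

$$F_0(s)=\chi(\operatorname{Re}s)B(s)K(\varepsilon ds),$$

where $\chi$ rises smoothly from $0$ at $-\delta$ to $1$ at $-\delta/2$. Then $|\bar\partial F_0|\le Ce^{-\varepsilon\delta d/2}(1+|s|)^{-2}e^u$, and condition 2 holds.

Finally, $B(i\omega)=e^{-i\tau_d(0)\omega}+O(d|\omega|^3)$. So $w_0$ differs from a monotone step from $0$ to $1$ by at most $Cd\int\omega^2|K(i\varepsilon d\omega)|\,d\omega=O(d^{-2})$. Lemma 2 applies, and $\varepsilon$ is arbitrary. ∎

### 3.2 Regular spectra

From here on $\rho$ is regular. Given a convergent sequence $b_d\to b$, choose $\alpha\to a$ and $\ell$ by

$$\alpha\Gamma_d'(\alpha)-\Gamma_d(\alpha)=b_d-\tfrac12\ln d,\qquad \ell=2\Gamma_d'(\alpha).\tag{11}$$

Then $W(0)=e^{b_d}/\sqrt d$ and $\alpha-a_d=O(\ln d/d)$. The derivative of $\alpha\Gamma_d'-\Gamma_d$ with respect to $\ell$ is $\alpha/2$, so

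$$\ell=\frac{2\Gamma_d(a_d)-\ln d}{a_d}+\frac{2b}a+o(1).\tag{12}$$

We must find the threshold value of $b$ for the existence of a connection.

With this choice of $\ell$, and writing $g_d=g_d(\cdot\,;\alpha)$, formula (10) becomes

$$-\frac{W'}W=\frac{\ell+\tau_d(-is)}2+s\,r\,g_d(-is).\tag{13}$$

By the convergence noted in Section 2, $g_d$ has a single positive zero, which tends to $\omega_0$. Also, $\omega^2g_d\ge c_0d$ and $\tau_d'<0$ for $\omega\ge\alpha$.

Let $u=\ln|W|$, and put $h(\omega)=-u(i\omega)$ for $|\omega|\le\alpha$. Then $h$ is even, and

$$h(0)=\tfrac12\ln d-b_d,\qquad h'(\omega)=-\omega\sqrt{\alpha^2-\omega^2}\,g_d(\omega),\qquad h(\alpha)=0 .$$

It follows that $h\ge0$, and more precisely

$$h(\omega)-h(0)\ge c_0d\,\omega^2\quad(|\omega|\le\omega_0/2),\qquad h(\omega)\ge c_0d\,(\alpha-|\omega|)^{3/2}\quad(\omega_0/2\le|\omega|\le\alpha).\tag{14}$$

In the right half-plane $W$ is bounded, so $u\le0$ there. In the left half-plane $u+\ell\operatorname{Re}s$ is bounded and harmonic, so

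$$u(s)+\ell\operatorname{Re}s=-\frac1\pi\int_{-\alpha}^{\alpha}\frac{|\operatorname{Re}s|}{|s-i\xi|^2}\,h(\xi)\,d\xi .\tag{15}$$

On the upper cut, let $t_\pm(\omega)=-d\psi/d\omega=-W'/W$, with $+$ for the left side. By (13),

$$t_\pm=\frac{\ell+\tau_d(\omega)}2\pm\omega\sqrt{\omega^2-\alpha^2}\,g_d(\omega).$$

The function $u$ is continuous across the cuts, and its normal derivative jumps by $t_+-t_->0$. Therefore $u$ satisfies condition 1 of Lemma 2.

Differentiating (15) in the normal direction gives

$$t_+=\ell-R,\qquad t_-=\tau_d+R,\qquad R(\omega)=\frac1\pi\int_{-\alpha}^\alpha\frac{h(\xi)\,d\xi}{(\omega-\xi)^2}.$$

By (14) and $\tau_d'<0$,

$$\pm t_\pm'(\omega)\ge c_0d\,\omega^{-3}\qquad(\omega>\alpha).\tag{16}$$

In the variable $\vartheta$, the two branches thus form one function $t_d(\vartheta)$, which increases from $0$ to $\ell$. We have $t_d/d\to Y$ with all derivatives. Inequality (16) and $Y'(\pi/2)=a^2g(a)>0$ give $Y'\ge c_0\sin\vartheta$.

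To locate $y_*$, divide (15) by $d$ and take the limit at $s=-x$, for small $x>0$. The left side becomes $(y_*-c)x+O(x^2)$ and the right side is at most $-c_0x$. Hence $y_*<c$, and clearly $y_*>0$.

For $0<t<\ell$, let $\vartheta_t$ solve $t_d(\vartheta_t)=t$, and define

$$\varphi(t)=\frac{\alpha t}{\sin\vartheta_t}+\psi(\vartheta_t)+\frac\pi4\operatorname{sgn}\cos\vartheta_t,\qquad J(\vartheta)=\Big(\frac{2\pi aY'(\vartheta)}{|\cos\vartheta|}\Big)^{1/2}.$$

Set $\varphi=0$ for other $t$. Functions of $\vartheta$ will be regarded as functions of $y=t/d$ through $\vartheta(y)$, and extended by zero outside $[0,c]$. Appendix B proves the following estimate.

**Lemma 3.** *Let $f$ be smooth on $[0,\pi/2]$ and on $[\pi/2,\pi]$, and vanish at least quadratically at $0,\pi/2,\pi$. Then, uniformly in $t\in\mathbb R$,*

$$\sqrt d\int_0^\pi f(\vartheta)\,e^{i(\omega t+\psi)}d\vartheta=\Big[\frac{fJ\sin\vartheta}{aY'}\Big](t/d)\;e^{i\varphi(t)}+o(1).$$

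When $t/d$ stays in a compact subset of $(0,c)\setminus\{Y(\pi/2)\}$, we have $\varphi'=\alpha/\sin\vartheta_t\ge\alpha$ and $\varphi^{(n)}=O(d^{1-n})$. Consequently, for continuous $\Xi(y,\phi)$ that is $2\pi$-periodic in $\phi$,

$$\frac1d\int_0^{cd}\Xi(t/d,\varphi(t))\,dt\longrightarrow\int_0^c\!dy\int_0^{2\pi}\frac{d\phi}{2\pi}\,\Xi(y,\phi).\tag{17}$$

Indeed, it suffices to treat a single harmonic with a smooth coefficient supported in such a set, and integrate by parts.

Put $M(\vartheta)=A(\bar T(Y(\vartheta)))J(\vartheta)$, extended evenly to the circle. Both $M$ and $\ln M$ are integrable. Let $S$ be the outer function in the disc with $|S(e^{i\vartheta})|=M(\vartheta)$ and $S(0)>0$. The mean of $\ln|\cos\vartheta|$ is $-\ln2$, so

$$\ln S(0)=\theta\ln A(T_f)+(1-\theta)\ln A(1)+\tfrac12\ln(4\pi a)+\tfrac12I .$$

By (12), formula (9) says that the threshold is

$$b_*=\ln\frac{|T_f-1|}{S(0)} .$$

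Both halves of the proof use real polynomials divisible by

$$P(\zeta)=\big[(1-\zeta^4)(1-2\zeta\cos\pi\theta+\zeta^2)\big]^{20}.$$

Its zeros correspond to the *exceptional points* $y=0,\ Y(\pi/2),\ y_*,\ c$.

### 3.3 Lower bound

Suppose that connections with the duration (11) exist along a sequence $d\to\infty$. We show that $b\ge b_*$.

*The mean temperature.* By Lemma 1 and (13), near $s=0$,

$$F(s)=\frac{W(s)}{W(0)}\big(1+O(\sqrt d\,|s|)\big)=e^{-t_*s+O(d|s|^2)}\big(1+O(\sqrt d\,|s|)\big).$$

Thus $F(i\xi/d)\to e^{-iy_*\xi}$ for every real $\xi$. The measures $w(yd)\,dy$ on $[0,\ell/d]$ have bounded variation. By (5), their Fourier transforms converge to that of the indicator of $(y_*,c)$, for $\xi\ne0$. Hence

$$\mathcal T(yd)\,dy\longrightarrow\bar T(y)\,dy\quad\text{weakly on }[0,c].\tag{18}$$

*An identity for the oscillating part.* Let $H$ be a real polynomial divisible by $P$, with $H(0)=1$. By Lemma 1, $GH$ is bounded in the disc. Its mean value property reads

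$$\sqrt d\,e^{-b_d}=\frac1\pi\operatorname{Re}\int_0^\pi F(i\omega)H(e^{i\vartheta})e^{-i\psi}d\vartheta .$$

Insert (5). The term $e^{-i\omega\ell}$ contributes $O(1)$. In the other term, exchange the integrals and use the complex conjugate of Lemma 3, together with $\|w\|=O(d)$. With $\sigma=\operatorname{sgn}(1-T_f)$, the result is

$$|T_f-1|\,e^{-b}=\frac1{\pi d}\int_0^\ell(\mathcal T-T_f)\operatorname{Re}\big[f(t/d)e^{-i\varphi}\big]dt+o(1),\qquad f=\frac{i\sigma HJ}{Y'} .\tag{19}$$

The function $f$ is continuous and vanishes at the exceptional points.

*The temperature bounds.* Put $\Phi=\varphi-\arg f$ and $X=\cos\Phi-\cos\pi p$. Let $\mathcal T_{\rm sq}$ equal $T_{\max}$ where $X>0$ and $T_{\min}$ elsewhere. Pointwise, with $X_+=\max(X,0)$,

$$(\mathcal T-T_f)\cos\Phi=T_{\min}X+\Delta T\,X_++\mathcal T\cos\pi p-T_f\cos\Phi-|X|\,|\mathcal T-\mathcal T_{\rm sq}| .$$

Multiply by $|f|$, and average the first four terms using (17) and (18). Apart from the factor $|f|$, they give

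$$-T_{\min}\cos\pi p+\Delta T\Big(\frac{\sin\pi p}\pi-p\cos\pi p\Big)+\bar T\cos\pi p=A(\bar T).$$

Therefore

$$|T_f-1|\,e^{-b}+\frac1{\pi d}\int_0^\ell|f|\,|X|\,|\mathcal T-\mathcal T_{\rm sq}|\,dt=\frac1\pi\int_0^\pi|HS|\,d\vartheta+o(1).\tag{20}$$

*The choice of $H$.* Beurling's theorem states that the polynomial multiples of an outer function of the Hardy space $H^1$ are dense in $H^1$ [19, Ch. 7]. Applying it to $PS$, we obtain polynomials $H_n$ divisible by $P$ with

$$H_nS\to S(0)\quad\text{in }H^1 .\tag{21}$$

After symmetrising and normalising, they are real and $H_n(0)=1$. Now (20) gives $|T_f-1|e^{-b}\le S(0)$, that is, $b\ge b_*$.

### 3.4 Upper bound

Let $b_d=b>b_*$. We construct a connection of duration $\ell+1/d$.

*The first harmonic.* Choose $\eta\in(0,1)$ with $b-b_*+\ln(1-\eta)>0$. The function

$$\frac{(1-\eta)e^bM}{|T_f-1|\,|P|}$$

is continuous on the circle with values in $(0,\infty]$, and its logarithm has positive mean. Truncate it at a large height, and approximate its square from below by a positive even trigonometric polynomial, keeping the logarithmic mean positive.

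By the Fejér–Riesz theorem, that trigonometric polynomial equals $|q|^2$ for a real polynomial $q$ without zeros in the closed disc and with $q(0)>0$. Then $q(0)>1$. Hence $D=Pq/q(0)$ satisfies $D(0)=1$, and

$$\beta_1=-ie^{-b}\frac DJ\qquad\text{satisfies}\qquad|\beta_1|\le(1-\eta)\frac{A(\bar T)}{|T_f-1|}.\tag{22}$$

The function $\beta_1$ is continuous and vanishes at the exceptional points.

*The higher harmonics.* Let $\bar w=0$ for $y<y_*$ and $\bar w=1$ for $y>y_*$. Consider the even $2\pi$-periodic square wave with values $w_\pm$ and mean $\bar w$ that equals $w_+$ at the origin. Its first Fourier coefficient is $A(\bar T)/|T_f-1|$. Its Fejér mean $E(\phi)$ of order $n_0$ takes values in $[w_-,w_+]$ and has the same mean. The first coefficient $E_1$ of $E$ is smaller by the factor $n_0/(n_0+1)$.

By (22), $|\beta_1|/E_1\le1-\eta/2$ for a large fixed $n_0$. The profile

$$\bar w+\frac{|\beta_1|}{E_1}\big(E(\phi+\arg\beta_1)-\bar w\big)=\bar w+2\operatorname{Re}\sum_{n=1}^{n_0}\beta_n(y)e^{in\phi}$$

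therefore stays in a compact subset of $(w_-,w_+)$. All the $\beta_n$ are continuous and vanish at the exceptional points. After a uniformly small change, those with $n\ge2$ are smooth and supported away from these points.

*The exact protocol.* The next lemma, proved in Appendix C, realises this profile.

**Lemma 4.** *With $u=\ln|W|$, there is a function $F_0$ that satisfies condition 2 of Lemma 2 and whose associated function $w_0$ obeys $w_0(-\infty)=0$ and*

$$w_0(t)=N_d(t)+2\operatorname{Re}\sum_{n=1}^{n_0}\beta_n(t/d)\,e^{in\varphi(t)}+o(1)$$

*uniformly on $\mathbb R$. Here $N_d$ is a normal distribution function with mean $t_*$ and variance of order $d$.*

Outside any fixed neighbourhood of $y_*$ we have $N_d=\bar w+o(1)$. Inside a small neighbourhood, $0\le N_d\le1$ and the sum is small. So condition 3 holds, and Lemma 2 gives the connection. Together with Section 3.3 and (12), this proves Theorem 2(i). ∎

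### 3.5 Shape of the brachistochrone

By part (i), the optimal protocol has a duration of the form (11), with $b_d\to b_*$. By (21), the amplitudes $f$ built from $H_n$ converge in $L^1(0,c)$ to

$$f_*=\frac{i\sigma S(0)J}{SY'},\qquad |f_*|=\frac{S(0)}{A(\bar T)Y'}\ge c_0 .$$

Since $\mathcal T$ is bounded, the integrand on the left of (20) is a Lipschitz function of $f$, uniformly in $d$. We may therefore replace $f$ by $f_*$ in (20). The right side becomes $S(0)=|T_f-1|e^{-b_*}$, and so

$$\frac1d\int_0^{\min(\ell,cd)}|X|\,|\mathcal T-\mathcal T_{\rm sq}|\,dt\to0,\qquad \Phi_d(t)=\varphi(t)+\arg S\big(e^{i\vartheta(t/d)}\big)-\frac{\sigma\pi}2,$$

where $X$ and $\mathcal T_{\rm sq}$ are now formed with the phase $\Phi_d$.

Away from the exceptional points $\ln M$ is smooth, and hence so is $\arg S$. This gives the stated limit of $\Phi_d'$. By (17), the set where $|X|<\varepsilon$ has measure at most $C\varepsilon d+o(d)$. Both $\mathcal T$ and $\mathcal T_{\rm sq}$ take only the two extreme values, so they differ on a set of measure $o(d)$. This proves Theorem 2(ii). ∎

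## 4 Optimal thermal protocols for infinite heating power

For $T_{\max}=\infty$ we allow $T-T_{\min}$ to be any finite non-negative measure. This includes the instantaneous heating stages of [1].

**Theorem 3.** *Theorems 1 and 2(i) hold for $T_{\max}=\infty$, with $A(T)=T-T_{\min}$.*

*Proof.* The minimum time does not increase with $T_{\max}$, and (3) tends to $T-T_{\min}$ as $T_{\max}\to\infty$. The upper bounds thus follow from the finite case.

Lemma 1 remains valid, with $\|w\|$ the total variation. So do the lower bound in Theorem 1, the limit (18) and the identity (19). Instead of the pointwise identity used for (20), we have

$$(\mathcal T-T_f)\cos\Phi\le(\mathcal T-T_{\min})+(T_{\min}-T_f)\cos\Phi .$$

By (17) and (18), the right side averages to $\bar T-T_{\min}=A(\bar T)$. Hence $|T_f-1|e^{-b}\le\pi^{-1}\int_0^\pi|HS|\,d\vartheta$, and (21) gives $b\ge b_*$. ∎

## 5 Almost fully degenerate case

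We now take all $k_j=1$, so that $\rho=\delta_1$.

**Theorem 4.** *Consider the almost fully degenerate case, with $T_{\max}\le\infty$.*

*(i) For every $Q>0$, $t_f/d$ converges to the function $c(Q)$ in (1). One has $c(Q)=1$ for $Q^2\le1/3$ and $c(Q)>1$ for $Q^2>1/3$.*

*(ii) For $Q^2>1/3$, the measure $\delta_1$ is regular, and $a$ is the unique maximiser of $2\Gamma(\alpha)/\alpha$. Expansion (2) holds with*

$$C(Q)=\frac{2\operatorname{arcsinh}(aQ^2)-\ln(4\pi a)-I}{a}.$$

*In particular, $t_f(d+1)-t_f(d)\to c(Q)$.*

*(iii) For each $Q^2>1/3$ there is $\varepsilon>0$ such that every $\rho$ supported in $[1,1+\varepsilon]$ is regular.*

*Proof.* The two roots of $\mu\lambda^2-2\lambda+4$ have sum $2/\mu$ and product $4/\mu$. With $\alpha=2\xi/Q$, the addition formula for $\cosh$ gives

$$\cosh\Gamma(\alpha)=\xi^2+\sqrt{(1-\xi^2)^2+\xi^2/Q^2}.$$

So (1) equals $\sup 2\Gamma(\alpha)/\alpha$. Moreover,

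$$\tau(\omega)=\frac{4(4+\mu\omega^2)}{(4-\mu\omega^2)^2+4\omega^2},\qquad 2\Gamma'(\alpha)=\frac1\pi\int_0^\pi\tau(\alpha\cos\phi)\,d\phi .\tag{23}$$

Thus $2\Gamma(\alpha)/\alpha$ is an average of $\tau$ over $(0,\alpha)$. It tends to $\tau(0)=1$ as $\alpha\to0$, and to zero as $\alpha\to\infty$. For $\omega>0$, the derivative $\tau'$ has the sign of

$$16(3\mu-1)-8\mu^2\omega^2-\mu^3\omega^4 .$$

If $\mu\le1/3$, then $\max\tau=1$, and both bounds of Theorem 1 equal one.

If $\mu>1/3$, then $\tau$ increases up to some $\omega_M>0$, and $\tau'<0$ beyond it. So $2\Gamma(\alpha)/\alpha$ has a maximum greater than one, and a maximiser satisfies (R1).

Let $a$ be any positive solution of (R1). If $a\le\omega_M$, then (23) would make $\Gamma'$ strictly increasing on $(0,a)$, which gives $\Gamma(a)<a\Gamma'(a)$. Hence $a>\omega_M$, and (R3) holds.

The two roots are now $\lambda$ and $\bar\lambda$, so

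$$g(\omega)=\frac{\Gamma'(a)\,\omega^2+\text{const}}{|\lambda^2+\omega^2|^2}.$$

By (7) and (R1), $g$ changes sign in $(0,a)$. This proves (R2). It also shows that $\alpha\Gamma'-\Gamma$ has negative derivative at each of its positive zeros. There is therefore only one such zero.

Since $\Gamma_d(\alpha)=d\,\Gamma(\alpha)+\operatorname{arcsinh}(\mu\alpha)$, we have $a_d=a+O(1/d)$ and

$$\frac{2\Gamma_d(a_d)}{a_d}=c(Q)\,d+\frac2a\operatorname{arcsinh}(\mu a)+O(1/d).$$

Theorems 2 and 3 give (ii), and complete (i).

For (iii), the functions $\Gamma,\tau,g$ depend continuously on $\rho$ in the sense of Section 2, which includes derivatives and the point $\omega=\infty$. The root in (R1) is simple, and (R2) and (R3) are stable under such perturbations. ∎

Two limits of $c(Q)$ are worth recording. By (23),

$$\frac{2\Gamma(\alpha)}\alpha=1+\frac{3\mu-1}{24}\alpha^2-\frac{1+O(3\mu-1)}{1920}\alpha^4+O(\alpha^6).$$

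The maximiser tends to zero as $\mu\downarrow1/3$, so

$$c(Q)=1+\tfrac56(3Q^2-1)^2+O\big((3Q^2-1)^3\big)\qquad(Q^2\downarrow1/3).$$

The second derivative of $c$ thus jumps at the threshold. The condition $\tau''(0)=0$ that locates the threshold is Thomson's condition of maximally flat delay in filter theory [20].

As $Q\to\infty$, the function maximised in (1) decreases uniformly to its limit, and

$$\frac{c(Q)}Q\to2\max_{\xi\ge1}\frac{\operatorname{arccosh}\xi}\xi=\frac2{1.508879\ldots}\approx1.3255 .$$

The denominator is the constant of Eremenko and Yuditskii [15]. In physical units, the limiting price per dimension at weak friction is about $1.3255\sqrt{m/k}$.

## 6 Discussion

The price of dimension found in [1] persists in the presence of inertia, and for an almost isotropic trap its large-$d$ average is now known for every mass. It equals $\gamma/k$ up to $Q=1/\sqrt3$, although the modes already oscillate for $Q>1/2$. Beyond that value it is larger, and at weak friction it is set by the period of the trap. The temperatures do not affect this leading order.

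Above the threshold, and for finite heating power, the optimal protocol has a simple structure. Its local mean stays at the initial temperature for a time close to $(c-1)d/2$, and at the target for the remaining $(c+1)d/2$. The bath switches between its bounds with the duty cycle that produces this mean. The angular frequency of the switching is large at both ends and falls to $a$ in between. The quantity $A(T)$ is the largest first Fourier coefficient compatible with the mean $T$, which explains its appearance in (2).

Several questions remain. Our statements are asymptotic in $d$ at fixed parameters, and we give no rate for the error in (2). For $Q^2\le1/3$ we obtain only the leading order. For spectra that are not regular, we have only the two bounds of Theorem 1, which need not coincide.

## Appendix A: From approximate to exact connections

We prove Lemma 2 using Hörmander's theorem [17, Theorem 4.4.2]. It states that if $u$ is subharmonic in $\mathbb C$ and $\int|f|^2e^{-2u}<\infty$, then $\bar\partial v=f$ has a solution with

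$$\int_{\mathbb C}|v|^2e^{-2u}(1+|s|^2)^{-2}\le\int_{\mathbb C}|f|^2e^{-2u}.$$

Take $f=\bar\partial F_0$, so that the right side is $O(d^{-10})$. By symmetrising, we may assume $v(\bar s)=\overline{v(s)}$.

The function $F_0-v$ is entire. Its quotient by $\Pi_d$ is locally square integrable, so it has no poles. The mean value inequality gives

$$|F_0-v|\le C_d(1+|s|^2)\,e^{\ell\max(0,-\operatorname{Re}s)}$$

for some constant $C_d$.

Next we bound $v$ near the imaginary axis. On the strip $|\operatorname{Re}s|\le1/d$ we have $u\le C$. On a disc of radius $\delta$ centred at $s$, the Cauchy–Pompeiu formula gives

$$|v(s)|\le C\delta^{-1}\|v\|_{L^2}+C\delta\sup|\bar\partial v| .$$

With $\delta=1/(2d)$, this yields $|v(s)|\le Cd^{-4}(1+|s|^2)$ for $|\operatorname{Re}s|\le1/(2d)$. Since $v$ is holomorphic for $|s|<1/d$, it follows that

$$\frac{|v(i\omega)-v(0)|}{|\omega|}\le Cd^{-3}(1+|\omega|)\qquad(\omega\in\mathbb R).$$

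Define

$$F(s)=K(s/d)\,\frac{F_0(s)-v(s)}{1-v(0)} .$$

By the Paley–Wiener theorem, $F$ is the Laplace transform of a smooth real function supported in $[0,\ell+1/d]$, with integral one. Its primitive $w$ defines a protocol that satisfies (6).

Let $\kappa_d$ be the probability density with transform $K(s/d)$. Fourier inversion gives

$$\sup\big|(1-v(0))w-\kappa_d*w_0\big|\le|v(0)|+Cd^{-3}\int|K(i\omega/d)|(1+|\omega|)\,d\omega=O(1/d).$$

The convolution $\kappa_d*w_0$ stays in a fixed compact subinterval of $(w_-,w_+)$. Hence $w$ respects the bounds for large $d$. ∎

## Appendix B: Stationary phase

We prove Lemma 3. On each half of $(0,\pi)$, use $\omega$ as the integration variable. The amplitude is $f/|\omega'(\vartheta)|$. The phase has first derivative $t-t_\pm(\omega)$ and second derivative $-t_\pm'(\omega)$.

Use a smooth cutoff to separate the part of $f$ within distance $\varepsilon$ of $0,\pi/2,\pi$. Van der Corput's lemma [21, Ch. VIII] bounds an oscillatory integral over an interval by $C\nu^{-1/2}$ times the sum of the supremum and the variation of the amplitude. Here $\nu$ is a lower bound for the modulus of the second derivative of the phase. We apply it on the intervals $[2^j\alpha,2^{j+1}\alpha]$, using (16).

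Near $\pi/2$, the supremum and variation of the amplitude are $O(\varepsilon)$. Near $0$ and $\pi$ they are $O(2^{-4j})$, and only intervals with $2^j\ge c_0/\varepsilon$ occur. This part of the integral is therefore $O(\varepsilon d^{-1/2})$, uniformly in $t$.

On the support of the other part, $\psi/d$ has bounded derivatives of all positive orders, and its second derivative stays away from zero. The stationary and non-stationary phase estimates [22, Theorems 7.7.5 and 7.7.1] apply uniformly. The leading term is the value of the cut-off function $f$ at $\vartheta_t$, multiplied by

$$\Big(\frac{2\pi}{|\omega'(\vartheta_t)|\,t_d'(\vartheta_t)}\Big)^{1/2}e^{i\varphi(t)},$$

and the error is $o(d^{-1/2})$. Since $|\omega'|=\alpha|\cos\vartheta|/\sin^2\vartheta$ and $t_d'/d\to Y'$, the square root is asymptotic to $d^{-1/2}J\sin\vartheta/(aY')$.

Finally, $fJ\sin\vartheta/Y'$ tends to zero at $0,\pi/2,\pi$. Letting $d\to\infty$ and then $\varepsilon\to0$ completes the proof. ∎

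## Appendix C: The approximate connection

We prove Lemma 4 by writing $F_0$ as a main term $F_1$ plus finitely many terms for the higher harmonics.

### C.1 The main term

A hat denotes the substitution $r\to-r$, that is, $\zeta\to-1/\zeta$. For $|\operatorname{Im}s|>\alpha$ put

$$\varrho=1-\frac\alpha{|\operatorname{Im}s|},\qquad \chi(s)=\chi_0\Big(\frac{\operatorname{Re}s}{\delta\varrho}\Big).$$

Here $\chi_0$ is smooth, even, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$, and $\delta>0$ is small and fixed. Set $\chi=0$ for $|\operatorname{Im}s|\le\alpha$, and define

$$F_1=\frac{WD+\chi\widehat W\widehat D}{W(0)} .$$

Near the open cuts $\chi=1$ and the numerator is even in $r$, so $F_1$ is holomorphic across them. The identity $|1-\zeta^4|=4\alpha|\zeta|^2|r|/|s|^2$ shows that $D$ and $\widehat D$ are $O(|s\mp i\alpha|^{10})$ at the branch points. Hence $F_1\in C^1(\mathbb C)$. The same identity gives $|\widehat D|\le C\varrho^{10}|s|^{-20}$ on the support of $\chi$.

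By (13), the logarithmic derivative of $\widehat W/W$ is $2s\,r\,g_d(-is)$. On the support of $\chi$, with $\omega=|\operatorname{Im}s|$, it equals

$$-2\operatorname{sgn}(\operatorname{Re}s)\,\omega\sqrt{\omega^2-\alpha^2}\,g_d(\omega)\,\big(1+O(\delta)\big).$$

On the cuts $|\widehat W|=|W|=1$. Integrating horizontally, we get

$$|\widehat W|\le e^{u}\exp\big(-c_0d\sqrt\varrho\,|\operatorname{Re}s|\big).$$

In particular, $F_1e^{-u}$ is bounded. Where $\nabla\chi\ne0$ we have $|\operatorname{Re}s|\ge\delta\varrho/2$ and $|\nabla\chi|\le C/\varrho$. Therefore

$$|\bar\partial F_1|\le C\sqrt d\,\varrho^9e^{-c_0d\varrho^{3/2}}|s|^{-20}e^u\le Cd^{-11/2}|s|^{-20}e^u .$$

Thus $F_1$ satisfies condition 2 of Lemma 2.

We next compute its contribution to $w_0$. Put $v_d=-\alpha g_d(0)$, which is positive and of order $d$. For $|\omega|\le\omega_0/2$, equations (13) and (14) give

$$\big|F_1(i\omega)-e^{-it_*\omega-v_d\omega^2/2}\big|\le C(|\omega|+d|\omega|^3)\,e^{-c_0d\omega^2}.$$

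For $\omega_0/2\le|\omega|\le\alpha$, inequality (14) gives

$$|F_1(i\omega)|\le C\sqrt d\,(\alpha-|\omega|)^{10}e^{-c_0d(\alpha-|\omega|)^{3/2}}=o(1).$$

After division by $|\omega|$, these errors and the Gaussian tail tend to zero in $L^1$. The frequencies $|\omega|\le\alpha$ therefore contribute $N_d(t)+o(1)$, where $N_d$ has variance $v_d$.

On the cuts, $F_1$ is the sum of the two boundary values of $WD/W(0)$. By Lemma 3 and the definition of $J$, these frequencies contribute

$$\frac{\sqrt d\,e^{-b}}\pi\operatorname{Re}\int_0^\pi(-i)D\,|\cot\vartheta|\,e^{i(\omega t+\psi)}d\vartheta=2\operatorname{Re}\big[\beta_1(t/d)e^{i\varphi(t)}\big]+o(1).$$

### C.2 The higher harmonics

Fix $n\ge2$. By a partition of unity, we may assume that $\beta_n$ is supported in a small interval $U$ around a non-exceptional point $y_0$. Let $\omega_1=a/\sin\vartheta(y_0)$.

At frequency $\omega_1$, one of the two branches $t_\pm/d$ converges to $y_0$. By (16), at frequency $n\omega_1$ the point $y_0$ lies strictly between their limits. On the right and left of the cut, $u$ has horizontal derivative $-t_-$ and $-t_+$ respectively, and its second derivatives there are $O(d)$. We can therefore choose a small square $\mathcal R$ of half-side $\delta'$ centred at $in\omega_1$, and then $U$, such that

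$$u(s)\ge-t\operatorname{Re}s+c_0d\,|\operatorname{Re}s|,\qquad |n\varphi'(t)-n\omega_1|\le\delta'/4\qquad(s\in\mathcal R,\ t/d\in U).\tag{24}$$

Let

$$V(s)=\int\beta_n(t/d)\,e^{in\varphi(t)-st}dt .$$

By (24), $|V|\le Cd\,e^{u-c_0d|\operatorname{Re}s|}$ on $\mathcal R$. If $|\operatorname{Re}s|\le\delta'$ and $|\operatorname{Im}s-n\omega_1|\ge\delta'/2$, repeated integration by parts gives, for every $N$,

$$|V(s)|\le C_N\,d^{1-N}(1+|s|)^{-N}\max_{t/d\in U}e^{-t\operatorname{Re}s}.\tag{25}$$

Take a smooth cutoff $\chi_{\mathcal R}$ supported in $\mathcal R$ and equal to one on the concentric square of half-side $\delta'/2$. Add to $F_1$ the function $s\chi_{\mathcal R}(s)V(s)$ and its reflection under complex conjugation.

The two bounds on $V$ show that the $\bar\partial$ derivative of these terms is $O(d^{-N})e^u$ for every $N$, with compact support. Condition 2 is thus preserved. By (25) on the imaginary axis, their contribution to $w_0$ is $2\operatorname{Re}[\beta_n(t/d)e^{in\varphi(t)}]+o(1)$, uniformly in $t$.

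Summing over $n$ and over the partition gives $F_0$. The difference $w_0-N_d$ is the inverse Fourier transform of an integrable function, so $w_0(-\infty)=0$. ∎
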